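# A Polynomial-Scale Parikh Theorem for VASS and Asymptotic Bounds on Termination Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector addition systems with states (VASS) model concurrent and parameterized systems and serve as program abstractions in bound analysis. The known asymptotic bounds on their termination time concern computations that may end anywhere. We study computations that must satisfy semilinear pre- and postconditions and, more generally, Parikh images of VASS reachability languages.

First, we show that every such Parikh image lies between two computable finite unions of linear sets whose coefficients obey inequalities of the form $\lambda_r\le\lambda_a\lambda_b$. The two unions share their bases, periods and inequalities. They differ by a constant factor in the inequalities, and the inner one forbids any coefficient to be exponentially larger than another. Second, we show that a linear termination time is either $\gamma n-\Theta(n^{1/k})$ for an integer $k\ge2$, or $\gamma n\pm O(\log n)$. Third, for any number of input parameters, we compute a maximum of minima of monomials that bounds the termination time. This bound is tight up to a constant factor whenever it is not exponential in the smallest parameter. For one parameter, the termination time is therefore bounded, in $\Theta(n^k)$ for an integer $k$, or at least exponential (possibly infinite). Our algorithms are not primitive recursive, which is unavoidable in the presence of postconditions.

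## 1 Introduction

A vector addition system with states (VASS) is a finite automaton whose transitions add fixed integer vectors to $d$ counters, none of which may become negative. In program analysis the counters stand for numeric variables. In parameterized verification they count the processes in each local state.

Brázdil, Chatterjee, Kučera, Novotný, Velan and Zuleger [BCK+18] asked how long a VASS can run when its counters start at $n$. They characterized the linear case, and proved $\Theta(n^k)$ bounds for terminating VASS with a positive quasi-ranking function. It is now known that the answer is always $\Theta(n^k)$ for an integer $k$, or at least exponential [Ler18, Zul20, AK21].

These results rely on the freedom to stop with arbitrary counter values. Many quantitative questions do not allow this. One may ask for the cost of the executions in which every request is answered, or after which every process is back in its idle state. Such questions concern the *reachability* relation of a VASS. Its geometry has been described to first order, by linear sets and cones of directions [Hau90, Ler10, GRE23]. That description does not distinguish the set $y\le x^2$, which a VASS can define, from the set $y\le x^{3/2}$.

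**Our contribution.** We describe VASS reachability at all polynomial scales. Call a set *definable* if it consists of the total outputs of the computations between two fixed configurations of a VASS whose transitions output vectors. Reachability sets, reachability relations and Parikh images of VASS languages are all definable.

*A Parikh theorem.* For every definable set $X$ we compute finitely many linear sets $\mathbf w_0+\sum_r\lambda_r\mathbf w_r$, each with a list of index triples $(r,a,b)$, and a constant $C$, with the following properties (Theorem 1).

- Every point of $X$ lies in one of these sets, with coefficients satisfying $\lambda_r+1\le C(\lambda_a+1)(\lambda_b+1)$ for all its triples.
- A point of one of these sets lies in $X$ if $C\lambda_r\le\lambda_a\lambda_b$ for all its triples and every coefficient is at least $C\log(2+\max_s\lambda_s)$.

So, apart from constant factors and exponentially unbalanced coefficients, weak multiplication accounts for all non-linear behaviour of VASS. No structural assumption on the VASS is needed.

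*Linear bounds.* If the termination time under a semilinear specification with one parameter is $\Theta(n)$, then it is $\gamma n-\Theta(n^{1/k})$ for an integer $k\ge2$, or $\gamma n\pm O(\log n)$. The rational $\gamma$, the case that applies, and $k$ are computable (Theorem 2). Every $k\ge 2$ occurs, already in the setting of [BCK+18].

*Polynomial bounds.* Up to constant factors and a logarithmic additive error, the definable sets are exactly those given by unions and intersections of inequalities $x_i\le\prod_jx_j^{e_j}$ with $e_j\in\mathbb N$ (Theorem 3). For a specification with parameters $\mathbf n=(n_1,\dots,n_s)$ that some computation satisfies, we compute a maximum of minima of monomials $W$, possibly $\infty$, and a constant $c$ such that
$$\min\{W(\mathbf n)/c,\;2^{\min_in_i/c}\}\;\le\;\mathcal L(\mathbf n)+1\;\le\;c\,W(\mathbf n)$$
whenever all $n_i\ge c$ (Theorem 4). Here $\mathcal L$ is the termination time. In particular, the growth rates $n\log n$, $n^{3/2}$ and $2^{\sqrt n}$ are impossible.

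Our algorithms begin with the decomposition used to decide reachability. They cannot be made primitive recursive, because emptiness of a definable set is already Ackermann-hard [CO21, Ler21].

**Motivation and illustration of our results.** Consider the following VASS with counters $(i,x,y,w)$.

| Transition | Update | Meaning |
|---|---|---|
| $p_0\to p_0$ | $(0,0,0,1)$ | accept a job |
| $p_0\to p_1$ | $(0,0,0,0)$ | start the first round |
| $p_1\to p_1$ | $(0,-1,1,-1)$ | an idle worker does a job |
| $p_1\to p_2$ | $(0,0,0,0)$ | end the round |
| $p_2\to p_2$ | $(0,1,-1,0)$ | a worker becomes idle |
| $p_2\to p_1$ | $(-1,0,0,0)$ | start another round |

Start in $p_0(n_1,n_2,0,0)$. The VASS is non-terminating, so the earlier analyses give no bound. Under the postcondition $w=0$, however, the termination time is $\Theta(n_1n_2)$. The flow equations do not show this, since they allow all three loops to be taken arbitrarily often. What limits the loop on $p_1$ is the number of visits to $p_1$ multiplied by the peak value of $x$. Our proof shows that, after the reachability decomposition, inequalities of this kind are sufficient as well as necessary, up to the two relaxations above.

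**Related work.** *Asymptotic analysis of VASS.* Leroux [Ler18] proved the gap between polynomial and exponential termination complexity. Zuleger [Zul20] computed the exact degree for strongly connected VASS in polynomial time. Ajdarów and Kučera [AK21] treated general VASS and games, including initial values $n^{k_1},\dots,n^{k_d}$ with fixed exponents. Super-polynomial bounds are studied in [KLV20], and probabilistic systems in [Ajd26]. Leroux and Schnoebelen [LS14] excluded unbounded sublinear weakly computable functions. These works do not prescribe final counter values. Corollary 1 contains the dichotomy of [Ler18, Zul20, AK21], but not their efficient algorithms. Our cut inequality is a variant of the product of transition bounds and variable bounds used in [BCK+18, Zul20]. Tight multivariate bounds are known for a different model, bounded-loop programs [BH20].

*Geometry of reachability sets.* We use the decomposition of Mayr, Kosaraju and Lambert [May81, Kos82, Lam92] in the form given by Leroux and Schmitz [LS19]. Their witness runs pump the counters up, execute a flow, and pump the counters down. We follow this pattern at many scales simultaneously. The closest structural results are those of Hauschildt [Hau90], Leroux [Ler10], and Guttenberg et al. [GRE23, GCL25]. They approximate definable sets by linear sets whose interior rays eventually stay in the set. Theorem 1 quantifies how close to the boundary one can go. Semilinear approximations from both sides are used for a different purpose in [CJLO25]. Weak multiplication goes back to Rabin and Hack [Hac76], and weak exponentiation to Hopcroft and Pansiot [HP79].

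*Scheduling of flows.* The path in Lemma 2 is a rotor walk [HP10]. It is made Eulerian by the last-exit rule of van Aardenne-Ehrenfest and de Bruijn [AB51].

## 2 Preliminaries

We write $\mathbb N$ for the non-negative integers and $\log$ for the binary logarithm. Vectors are compared componentwise, $\|\mathbf z\|$ is the maximum norm, and $\vec n$ has all components equal to $n$. A *linear set* has the form $\mathbf w_0+\mathbb N\mathbf w_1+\dots+\mathbb N\mathbf w_R$ with all $\mathbf w_r\in\mathbb N^m$. A *semilinear set* is a finite union of linear sets.

The *homogeneous version* of a system of integer linear equations and non-strict inequalities is obtained by setting its constant terms to zero. We use the following standard fact (add slack variables and apply [Pot91]). One can compute finitely many *base solutions* of the system and finitely many *generators* such that, over $\mathbb N$:

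- the solutions of the homogeneous version are the $\mathbb N$-combinations of generators;
- the solutions of the system are the sums of one base solution and such a combination.

### 2.1 Syntax and semantics of VASS

**Definition 1.** A *VASS* of dimension $d\ge1$ is a pair $\mathcal A=(Q,T)$ of a finite non-empty set of states and a finite set $T\subseteq Q\times\mathbb Z^d\times Q$ of transitions.

The vector of a transition $t$ is its *update* $\mathrm{eff}(t)$, and $\max_{\mathcal A}$ is the largest norm of an update. A *configuration* $p\mathbf u$ consists of a state $p$ and a vector $\mathbf u\in\mathbb N^d$. A *computation* from $p\mathbf u$ is a path from $p$, possibly empty, along which the counters stay non-negative when started at $\mathbf u$.

*Flows and cuts.* For a path $\pi$, the vector $\#\pi\in\mathbb N^T$ counts the occurrences of each transition. For $\psi\in\mathbb Z^T$, put $\mathrm{eff}(\psi)=\sum_t\psi(t)\,\mathrm{eff}(t)$, and write $\mathrm{eff}(\pi)$ for $\mathrm{eff}(\#\pi)$. Let $F$ be the oriented incidence matrix, so that $(F\psi)(s)$ is the weight leaving state $s$ minus the weight entering it. We call $\psi\in\mathbb N^T$ a *flow from $p$ to $q$* if $F\psi=\mathbf 1_p-\mathbf 1_q$. A *cut* is a non-empty proper subset $P$ of $Q$. We define
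$$\mathrm{out}_P(\psi)=\sum_{t\text{ from }P\text{ to }Q\setminus P}\psi(t),\qquad \mathrm{eff}_P(\psi)=\sum_{t\text{ with source in }P}\psi(t)\,\mathrm{eff}(t).$$

### 2.2 Definable sets and termination complexity

**Definition 2.** A set $X\subseteq\mathbb N^m$ is *definable* if there are a VASS, two configurations, and an output map $\eta\colon T\to\mathbb N^m$ such that $X$ is the set of sums $\eta(\#\pi)=\sum_t\#\pi(t)\,\eta(t)$ over all computations $\pi$ from the first configuration to the second.

A *specification* with $s$ parameters gives a semilinear set $S_{p,q}\subseteq\mathbb N^s\times\mathbb N^d\times\mathbb N^d$ for each pair of states. A computation from $p\mathbf u$ to $q\mathbf v$ *satisfies* it on input $\mathbf x$ if $(\mathbf x,\mathbf u,\mathbf v)\in S_{p,q}$. Let $X$ consist of the pairs $(\mathbf x,y)$ such that some computation of length $y$ satisfies the specification on input $\mathbf x$. We assume $X\neq\emptyset$. The *termination complexity* is
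$$\mathcal L(\mathbf n)=\sup\{y\mid(\mathbf x,y)\in X,\ \mathbf x\le\mathbf n\}\in\mathbb N\cup\{\infty\},\tag{1}$$
where $\sup\emptyset=0$. The notion in [BCK+18] is the case where $s=1$, $\mathbf u=\vec x$, and $\mathbf v$ is arbitrary.

This set $X$ is definable. A new VASS guesses $p$ and $\mathbf u$, and keeps a copy of $\mathbf u$ in extra counters. It then simulates the given VASS, with output $(\vec0,1)$ per step. Finally it picks a linear component of $S_{p,q}$, subtracts the $(\mathbf u,\mathbf v)$-parts of its base and of any number of periods while outputting their $\mathbf x$-parts, and must end with all counters at zero.

All our results on $\mathcal L$ hold for the function (1) of an arbitrary non-empty definable set. They therefore also cover non-negative transition costs and final counter values.

### 2.3 The reachability decomposition

A vector $\mathbf u\in\mathbb N^d$ *matches* $\bar{\mathbf u}\in(\mathbb N\cup\{\omega\})^d$ if the two agree wherever $\bar{\mathbf u}$ is finite. A *KLM sequence* consists of *components* $(G^j,p^j,q^j,\bar{\mathbf u}^j,\bar{\mathbf v}^j)$ for $0\le j\le J$, and connecting updates $\mathbf a^1,\dots,\mathbf a^J$. Each $G^j$ is a VASS with an entry state $p^j$ and an exit state $q^j$. A *run* consists of a computation of each $G^j$ from $p^j\mathbf u^j$ to $q^j\mathbf v^j$, such that
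$$\mathbf u^j\text{ matches }\bar{\mathbf u}^j,\qquad\mathbf v^j\text{ matches }\bar{\mathbf v}^j,\qquad\mathbf u^j=\mathbf v^{j-1}+\mathbf a^j\ \ (j\ge1).\tag{2}$$
Its *update sequence* lists the updates of these computations, with the $\mathbf a^j$ in between.

The *characteristic system* has unknowns $\mathbf u^j,\varphi^j,\mathbf v^j$ over $\mathbb N$. It requires (2), that $\varphi^j$ is a flow from $p^j$ to $q^j$, and that $\mathbf v^j=\mathbf u^j+\mathrm{eff}(\varphi^j)$. A counter is *fixed* in $G^j$ if every cycle of $G^j$ has effect zero on it, and *active* otherwise.

**Proposition 1** ([LS19, Section 4]). *Given a VASS and two configurations, one can compute finitely many KLM sequences whose runs have exactly the update sequences of the computations between these configurations. Each of the sequences has the following properties.*

- **(K1)** *Every $G^j$ is strongly connected.*
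- **(K2)** *The homogeneous characteristic system has a solution in which all $\varphi^j(t)$ are positive, $\mathbf u^j(i)>0$ whenever $\bar{\mathbf u}^j(i)=\omega$, and $\mathbf v^j(i)>0$ whenever $\bar{\mathbf v}^j(i)=\omega$.*
- **(K3)** *On the counters where $\bar{\mathbf u}^j$ is finite, some cycle $\alpha^j$ on $p^j$ is a computation starting at $\bar{\mathbf u}^j$ that strictly increases every active counter. On the counters where $\bar{\mathbf v}^j$ is finite, some cycle $\beta^j$ on $q^j$ is a computation ending at $\bar{\mathbf v}^j$ that strictly decreases every active counter. These cycles may be empty.*
- **(K4)** *If counter $i$ is fixed in $G^j$ and $\bar{\mathbf u}^j(i)$ is finite, then no path from $p^j$ takes it from $\bar{\mathbf u}^j(i)$ to a negative value.*

These are the *normal* sequences of [LS19]. Property (K2) combines saturation and unboundedness through their Lemma 3.7. Property (K3) is pumpability, after concatenating the cycles for the individual counters. Property (K4) follows from rigidity.

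## 3 A Parikh Theorem for VASS

In this section we approximate definable sets from both sides by the same finite objects.

**Definition 3.** A *scheme* $S$ consists of a base $\mathbf w_0\in\mathbb N^m$, periods $\mathbf w_1,\dots,\mathbf w_R\in\mathbb N^m$ (possibly zero or repeated), and a set of triples $E\subseteq\{1,\dots,R\}^3$. For $\lambda\in\mathbb N^R$ we write $S(\lambda)=\mathbf w_0+\sum_r\lambda_r\mathbf w_r$. Given an integer $C\ge1$, we call $\lambda$

- *$C$-loose* if $\lambda_r+1\le C(\lambda_a+1)(\lambda_b+1)$ for all $(r,a,b)\in E$;
- *$C$-safe* if $C\lambda_r\le\lambda_a\lambda_b$ for all $(r,a,b)\in E$, and $\lambda_r\ge C\log(2+\lambda_s)$ for all $r,s$.

**Theorem 1.** *For every definable set $X$, one can compute a finite set $\mathcal S$ of schemes and an integer $C$ such that:*

- **(A)** *every point of $X$ equals $S(\lambda)$ for some $S\in\mathcal S$ and some $C$-loose $\lambda$;*
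- **(B)** *$S(\lambda)\in X$ for every $S\in\mathcal S$ and every $C$-safe $\lambda$.*

Both statements remain true when $C$ is increased.

**Intuition.** During one stay in a cut $P$, a counter changes by at most its peak value. The total effect of $P$ is therefore at most the number of stays times the peak. Expressed through generators, this gives the triples and part (A).

For part (B), we show that a flow satisfying these inequalities with some room to spare can be executed once the counters are near their peaks. It remains to bring the counters there. The inequalities can be circular, in that a high peak may be needed to execute the very flow that creates it. We break the circle by raising the counters through the levels $1,2,4,\dots$. Each level uses every generator at least once, which is the source of the logarithmic condition.

**The extended system.** We may assume that the output of a transition is determined by its update. To achieve this, accumulate the output in $m$ new counters and empty them in a new final state. The output is then the positive part of the update on these counters. By Proposition 1, it now suffices to treat the outputs of the runs of a single KLM sequence satisfying (K1)–(K4).

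Put $D=d+2$. We extend the characteristic system as follows, omitting the component index $j$. Each component receives unknowns $f,g\in\mathbb N^T$ and $\mathbf h\in\mathbb N^d$, and an unknown $e(P,i)\in\mathbb N$ for each cut $P$ and active counter $i$. The new constraints are
$$\begin{gathered}f+g=D\varphi,\qquad f\ge\varphi,\qquad g\ge\varphi,\qquad-\vec D\le Ff\le\vec D,\\ \mathbf h=D\mathbf u+\mathrm{eff}(f),\qquad e(P,i)\ge|\mathrm{eff}_P(f)(i)|,\qquad e(P,i)\ge|\mathrm{eff}_P(g)(i)|.\end{gathered}\tag{3}$$

Compute the base solutions and the generators $1,\dots,R$ of the extended system. We mark the entries of generator $r$ by the subscript $r$, and those of a base solution by the subscript $0$. Since generators solve the homogeneous version,
$$F\varphi_r=Ff_r=Fg_r=\vec0,\qquad\mathrm{eff}(f_r)=\mathbf h_r-D\mathbf u_r,\qquad\mathrm{eff}(g_r)=D\mathbf v_r-\mathbf h_r.\tag{4}$$
Moreover, $\mathbf u_r(i)=0$ if $\bar{\mathbf u}(i)$ is finite, and $\mathbf v_r(i)=0$ if $\bar{\mathbf v}(i)$ is finite. The next lemma, like all later ones, is proved in the appendix.

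**Lemma 1.** *In every component, each of the following quantities is positive for some generator $r$: $\varphi_r(t)$ for a transition $t$; $\mathbf u_r(i)$ when $\bar{\mathbf u}(i)=\omega$; $\mathbf v_r(i)$ when $\bar{\mathbf v}(i)=\omega$; and $\mathbf h_r(i)$ for an active counter $i$.*

**The schemes.** A *selector* chooses, in each component,

- for every cut $P$, a generator $a(P)$ with $\mathrm{out}_P(\varphi_{a(P)})>0$;
- for every active counter $i$, a generator $b(i)$ with $\mathbf h_{b(i)}(i)>0$.

Such generators exist by (K1) and Lemma 1. For each base solution and each selector, we put into $\mathcal S$ the scheme with
$$\mathbf w_0=\sum_j\eta(\varphi_0^j)+\sum_{j\ge1}\eta(\mathbf a^j),\qquad\mathbf w_r=\sum_j\eta(\varphi^j_r).$$
Its set $E$ consists of the triples $(r,a(P),b(i))$ with $e_r(P,i)>0$, collected over all components.

**Proof of Theorem 1 (A).** Take a run, and consider its computation in one component, with entry vector $\mathbf u$ and transition counts $\varphi$. Mark $D$ positions, not necessarily distinct: the first, the last, and for each counter a position where it is maximal. Define:

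- $f$ as the sum of the transition counts of the $D$ prefixes ending at the marks;
- $g$ as the corresponding sum for the $D$ suffixes;
- $\mathbf h$ as the sum of the counter vectors at the marks;
- $e(P,i)$ as the larger of $|\mathrm{eff}_P(f)(i)|$ and $|\mathrm{eff}_P(g)(i)|$.

These values satisfy (3), and counter $i$ never exceeds $\mathbf h(i)$ in this component.

In any prefix or suffix, group the transitions with source in $P$ into maximal consecutive blocks. Every block, except possibly the last, ends by leaving $P$. So there are at most $1+\mathrm{out}_P(\varphi)$ blocks, and each changes counter $i$ by at most $\mathbf h(i)$ in absolute value. This gives the *cut inequality*
$$e(P,i)\le D\,(1+\mathrm{out}_P(\varphi))\,\mathbf h(i).\tag{5}$$

Write the resulting solution of the extended system as a base solution plus the combination of generators with coefficients $\lambda$. Choose each $a(P)$ and each $b(i)$ to have the largest coefficient among the eligible generators. Then
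$$1+\mathrm{out}_P(\varphi)\le C_1(\lambda_{a(P)}+1),\qquad\mathbf h(i)\le C_1(\lambda_{b(i)}+1),$$
where $C_1$ is computable from the base solutions and generators. If $e_r(P,i)>0$, then $\lambda_r\le e(P,i)$. By (5), $\lambda$ is $(1+DC_1^2)$-loose for the corresponding scheme $S$. The output of the run is $S(\lambda)$. ∎

**Proof of Theorem 1 (B).** We need two lemmas. The first turns a flow into a path along which the counters move almost in a straight line. For a flow $\psi\ge\vec1$ in a strongly connected VASS, let
$$\rho_i(\psi)=\max_P\frac{|\mathrm{eff}_P(\psi)(i)|}{\mathrm{out}_P(\psi)},$$
where $P$ ranges over the cuts. If there is no cut, put $\rho_i(\psi)=0$.

**Lemma 2.** *Let $G=(Q,T)$ be strongly connected with $T\ne\emptyset$, and let $\kappa=|T|\max_G+|Q|(|T|+2)$. For every flow $\psi\ge\vec1$ from $p$ to $q$, there is a path $\pi$ from $p$ to $q$ with $\#\pi=\psi$ and the following property. Every counter $i$ whose initial and final values are both at least $\kappa(1+\rho_i(\psi))$ stays non-negative along $\pi$.*

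The second lemma distributes the generators over the levels.

**Lemma 3.** *Let $z_1,\dots,z_R\ge1$ be powers of two with maximum $Z$, and suppose that all $z_r\ge1+\log Z$. There are positive integers $c_\ell(r)$, for $\ell\in\{1,2,4,\dots,Z\}$ and $1\le r\le R$, such that:*

- **(a)** *$1+\sum_{\ell'<\ell}c_{\ell'}(r)\ge\min(\ell,z_r)$ for all $\ell\in\{1,2,4,\dots,2Z\}$;*
- **(b)** *if $z_r\le z_az_b$, then $c_\ell(r)\le c_\ell(a)\min(\ell,z_b)$;*
- **(c)** *$\nu_r:=\sum_\ell c_\ell(r)\le(2R+1)z_r$.*

Fix a scheme $S\in\mathcal S$ and a $C$-safe $\lambda$. Note that all $\lambda_r\ge C$. The vectors
$$\mathbf u=\mathbf u_0+\sum_r\lambda_r\mathbf u_r,\qquad\varphi=\varphi_0+\sum_r\lambda_r\varphi_r,\qquad\mathbf v=\mathbf v_0+\sum_r\lambda_r\mathbf v_r,$$
taken over all components, solve the characteristic system. It suffices to find, in each component, a computation from $p\mathbf u$ to $q\mathbf v$ with transition counts exactly $\varphi$. Together these computations form a run with output $S(\lambda)$.

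Fix a component. If it has no transitions, the empty computation works, so assume $T\neq\emptyset$. Then $R\ge1$ by Lemma 1. Let $A\ge1$ be an integer that bounds all sums $\sum_re_r(P,i)$, and put
$$M=\kappa(1+A),\qquad K=4DM(2R+1).$$
Below, "for large $C$" means that $C$ exceeds a threshold computable from the component, the base solution, the generators, and the cycles $\alpha,\beta$ of (K3). These cycles can be found by search. No threshold depends on $\lambda$, and we take the maximum over the finitely many schemes and components.

*Fixed counters.* Let $i$ be fixed. If $\bar{\mathbf u}(i)$ is finite, the counter stays non-negative along every path from $p\mathbf u$ by (K4). Otherwise $\mathbf u(i)\ge C$ by Lemma 1. Every path changes a fixed counter by at most $|Q|\max_G$, so the same holds for large $C$. From now on, $i$ denotes an active counter and $b=b(i)$.

*Choosing the levels.* Let $C\ge4K$, and let $z_r\ge1$ be the power of two with $z_r\le\lambda_r/K<2z_r$. For every $(r,a,b')\in E$,
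$$z_az_{b'}\ge\frac{\lambda_a\lambda_{b'}}{4K^2}\ge\frac{C\lambda_r}{4K^2}\ge z_r.$$
Also $z_r\ge\lambda_r/(2K)\ge2\log(2+\lambda_s)\ge1+\log z_s$ for all $r,s$. So Lemma 3 applies, and its part (b) is available for all triples in $E$. Part (c) gives
$$DM\nu_r\le\lambda_r/4.\tag{6}$$

*Constructing the ascent.* From $p\mathbf u$, first execute $\alpha^M$, reaching $\mathbf x_1=\mathbf u+M\,\mathrm{eff}(\alpha)$. For large $C$ this is a computation, and
$$\mathbf x_1(i)\ge M+DM\sum_r\nu_r\mathbf u_r(i).\tag{7}$$
If $\bar{\mathbf u}(i)$ is finite, both claims follow from (K3), since all $\mathbf u_r(i)$ vanish. If $\bar{\mathbf u}(i)=\omega$, then (6) and Lemma 1 give $\mathbf u(i)\ge\frac34C+DM\sum_r\nu_r\mathbf u_r(i)$. Both claims follow because $\alpha^M$ does not depend on $C$.

Next, for $\ell=1,2,4,\dots,Z$ in turn, put
$$\psi_\ell=M\sum_rc_\ell(r)f_r,\qquad\mathbf x_{2\ell}=\mathbf x_\ell+\mathrm{eff}(\psi_\ell).$$
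By (4), $\psi_\ell$ is a flow from $p$ to $p$. By Lemma 1 and $f_r\ge\varphi_r$, we have $\psi_\ell\ge\vec1$. We execute the cycle that Lemma 2 provides for it.

Combining (4), (7), $\mathbf h_b(i)\ge1$ and Lemma 3(a), we obtain for all $\ell\le2Z$
$$\mathbf x_\ell(i)\ge M+M\sum_{\ell'<\ell}\sum_rc_{\ell'}(r)\,\mathbf h_r(i)\ge M\min(\ell,z_b).\tag{8}$$
Now let $P$ be a cut and $a=a(P)$. Then $\mathrm{out}_P(\psi_\ell)\ge Mc_\ell(a)$. Every $r$ with $e_r(P,i)>0$ has $(r,a,b)\in E$, so Lemma 3(b) gives
$$|\mathrm{eff}_P(\psi_\ell)(i)|\le M\sum_rc_\ell(r)\,e_r(P,i)\le MA\,c_\ell(a)\min(\ell,z_b).$$
Hence $\rho_i(\psi_\ell)\le A\min(\ell,z_b)$, and so $\kappa(1+\rho_i(\psi_\ell))\le M\min(\ell,z_b)$. By (8), both $\mathbf x_\ell(i)$ and $\mathbf x_{2\ell}(i)$ are at least this large. Lemma 2 shows that the cycle is a computation. The ascent ends in $p\mathbf x_{2Z}$, where $\mathbf x_{2Z}(i)\ge Mz_b$.

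*Constructing the descent.* Working backwards from $q\mathbf v$, put
$$\mathbf y_1=\mathbf v-M\,\mathrm{eff}(\beta),\qquad\psi'_\ell=M\sum_rc_\ell(r)g_r,\qquad\mathbf y_{2\ell}=\mathbf y_\ell-\mathrm{eff}(\psi'_\ell).$$
As before, for large $C$ the path $\beta^M$ is a computation from $q\mathbf y_1$ to $q\mathbf v$, and (7) holds with $\mathbf y_1,\mathbf v_r$ in place of $\mathbf x_1,\mathbf u_r$. Since $-\mathrm{eff}(g_r)=\mathbf h_r-D\mathbf v_r$, inequality (8) holds for $\mathbf y_\ell$.

The positivity of $\psi_\ell$ and the bound on $\rho_i$ used only $f_r\ge\varphi_r$ and $|\mathrm{eff}_P(f_r)(i)|\le e_r(P,i)$. Both also hold for $g_r$. So Lemma 2 yields a computation from $q\mathbf y_{2\ell}$ to $q\mathbf y_\ell$ with transition counts $\psi'_\ell$. Together these form a computation from $q\mathbf y_{2Z}$ to $q\mathbf v$, and $\mathbf y_{2Z}(i)\ge Mz_b$.

*Connecting the two.* Since $f_r+g_r=D\varphi_r$, the part of $\varphi$ not yet used is
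$$\psi=\chi+\sum_r(\lambda_r-DM\nu_r)\,\varphi_r,\qquad\text{where }\chi=\varphi_0-M\,\#\alpha-M\,\#\beta.$$
The vector $\chi$ does not depend on $C$. By (6) and Lemma 1, for large $C$ we have $\psi\ge\frac12\sum_r\lambda_r\varphi_r\ge\vec1$. Only cycles were removed from $\varphi$, so $\psi$ is a flow from $p$ to $q$. Also $\mathbf x_{2Z}+\mathrm{eff}(\psi)=\mathbf y_{2Z}$, because $\mathbf u+\mathrm{eff}(\varphi)=\mathbf v$.

Let $A'$ bound all $|\mathrm{eff}_P(\chi)(i)|$. For a cut $P$ with $a=a(P)$, we have $\mathrm{out}_P(\psi)\ge\lambda_a/2$. From $f_r+g_r=D\varphi_r$ we get $|\mathrm{eff}_P(\varphi_r)(i)|\le e_r(P,i)$. Since $\lambda$ is $C$-safe,
$$|\mathrm{eff}_P(\psi)(i)|\le A'+\sum_r\lambda_re_r(P,i)\le A'+A\lambda_a\lambda_b/C.$$
Using $\lambda_a\ge C$ and $\lambda_b\le2Kz_b$, we conclude that
$$\rho_i(\psi)\le\frac{2A'+4AKz_b}{C}\le z_b$$
for large $C$. Thus $\kappa(1+\rho_i(\psi))\le2\kappa z_b\le Mz_b$. Lemma 2 gives a computation from $p\mathbf x_{2Z}$ to $q\mathbf y_{2Z}$ with transition counts $\psi$. Placed between the ascent and the descent, it completes the required computation. ∎

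## 4 Linear Termination Time

For strongly connected VASS of linear complexity, [BCK+18] computes the limit of $\mathcal L(n)/n$ by a construction that loses $O(\sqrt n)$ steps. Theorem 1 (B) produces exact points of $X$, so it can also determine the order of the error. In this section there is one parameter.

**Theorem 2.** *Suppose that $\mathcal L\in\Theta(n)$. One can compute a rational $\gamma>0$ and $k\in\{2,3,\dots\}\cup\{\infty\}$ such that:*

- **(A)** *if $k<\infty$, then $\gamma n-\mathcal L(n)\in\Theta(n^{1/k})$;*
- **(B)** *if $k=\infty$, then $|\gamma n-\mathcal L(n)|\in O(\log n)$.*

**Intuition.** A long computation should spend its input on the periods with the best ratio of time to input. The triples may force it to use worse periods as well. The number $k$ expresses that $t$ uses of the worse periods support about $t^k$ uses of a best one.

**Proof.** Apply Theorem 1 to $X\subseteq\mathbb N^2$, and write $\mathbf w_r=(x_r,y_r)$. No period has $x_r=0<y_r$. Otherwise, give that period the coefficient $Ct^2$ and all other periods of its scheme the coefficient $Ct$. For large $t$ this is $C$-safe, and it yields a point of $X$ with $x\in O(t)$ and $y\ge t^2$.

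Let $\gamma$ be the largest ratio $y_r/x_r$ over all periods with $x_r>0$ in all schemes. It exists and is positive because $\mathcal L$ is unbounded. Put $\delta_r=\gamma x_r-y_r$, which is non-negative for $r\ge1$. Call a period *costly* if $\delta_r>0$, and *optimal* if $\delta_r=0<x_r$. All other periods are zero. For $(x,y)=S(\lambda)$,
$$\gamma n-y=\gamma(n-x)+\delta_0+\sum_{r\ge1}\lambda_r\delta_r.\tag{9}$$
In particular, $\mathcal L(n)\le\gamma n+O(1)$.

Within each scheme, read a triple $(r,a,b)$ as a grammar rule $r\to ab$. Let $k_r$ be the length of a shortest word of costly periods derivable from $r$, or $\infty$ if there is none. These numbers are computable. They satisfy $k_r\le k_a+k_b$ for all triples, and $k_r=1$ exactly for costly $r$. Let $k\ge2$ be the largest $k_r$ of an optimal period in any scheme.

*The loss cannot be smaller.* Let $k<\infty$. Take $(x,y)\in X$ with $x\le n$, represent it by a $C$-loose $\lambda$, and put $t=\max(1,\gamma n-y)$. By (9), $n-x$ and all costly coefficients are in $O(t)$. Induction on a shortest derivation gives $\lambda_r\in O(t^{k_r})$ whenever $k_r<\infty$. Hence $x\in O(t^k)$, and so $n\in O(t^k)$. This proves $\gamma n-\mathcal L(n)\in\Omega(n^{1/k})$.

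*The loss is attained.* Fix a scheme with an optimal period $r^*$ such that $k_{r^*}=k$. Let $n$ be large. Put $t=\lceil n^{1/k}\rceil$ if $k<\infty$, and $t=\lceil\log n\rceil$ otherwise. With $B=\lfloor n/(2\sum_{r\ge1}x_r)\rfloor$ and $t^\infty=\infty$, set
$$\lambda_r=\min(2Ct^{k_r},B)\qquad(r\ne r^*).$$
Let $\lambda_{r^*}$ be the largest integer for which $S(\lambda)=(x,y)$ has $x\le n$. Then $B\le\lambda_{r^*}\le n$ and $n-x<x_{r^*}$. For every $r$, including $r^*$,
$$2Ct\le\lambda_r\le\min(2Ct^{k_r},n).$$

We check that $\lambda$ is $C$-safe. The logarithmic condition holds because $2t\ge\log(2+n)$. Let $(r,a,b)\in E$.

- If $\lambda_a\ge B$ or $\lambda_b\ge B$, then $\lambda_a\lambda_b\ge2CtB\ge Cn\ge C\lambda_r$.
- Otherwise $\lambda_a\lambda_b=4C^2t^{k_a+k_b}\ge C\lambda_r$.

So $(x,y)\in X$. All costly coefficients equal $2Ct$, and (9) gives $\gamma n-y\le O(t)$. ∎

**Example.** Every finite $k\ge2$ occurs without any postcondition. Take a $d$-dimensional VASS $\mathcal B$ of termination complexity $\Theta(n^k)$ (see, e.g., [AK21]). Add a fuel counter that every transition of $\mathcal B$ decrements. Add a new state with one decrementing loop for each of the $d$ old counters, and with a zero-update transition to every state of $\mathcal B$.

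Start in the new state with all counters at $n$. If $\mathcal B$ is entered with values $\mathbf v$, the best total length is
$$dn-\sum_i\mathbf v(i)+1+\min(n,L_{\mathcal B}(\mathbf v)),$$
where $L_{\mathcal B}(\mathbf v)$ is the length of a longest computation of $\mathcal B$ with initial counters $\mathbf v$. A suitable $\mathbf v$ of norm $O(n^{1/k})$ makes the last term equal to $n$. Making it even $n/2$ requires norm $\Omega(n^{1/k})$. Hence $\mathcal L(n)=(d+1)n-\Theta(n^{1/k})$.

## 5 Polynomial Termination Time

We now pass from exact points to orders of magnitude. At this level the coefficients $\lambda$ can be eliminated.

A *monomial* is a product of variables with exponents in $\mathbb N$, including the empty product $1$. A *monomial formula* is a finite disjunction of finite conjunctions of inequalities of the form "variable $\le$ monomial". Its variables range over the real interval $[1,\infty)$. A vector satisfies it *with slack $c$* if it does so after all right-hand sides are multiplied by $c$.

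**Results.** The first theorem identifies the possible shapes of definable sets.

**Theorem 3.** *For every definable $X\subseteq\mathbb N^m$, one can compute a monomial formula $\Phi$ and a constant $c\ge1$ such that:*

- **(A)** *for every $\mathbf x\in X$, the vector $\mathbf x+\vec1$ satisfies $\Phi$ with slack $c$;*
- **(B)** *for every $\mathbf z$ satisfying $\Phi$, some $\mathbf x\in X$ has $\mathbf z(i)\le\mathbf x(i)+1\le c\,(\mathbf z(i)+\log\|\mathbf z\|)$ for all $i$.*

*Conversely, every monomial formula is related in this way to some definable set.*

The second theorem bounds the termination time in terms of several parameters, with a single constant for all their values.

**Theorem 4.** *Let $\mathcal L$ be the function (1) of a non-empty definable set. One can compute a constant $c\ge 1$ and an expression $W(\mathbf n)$, which is a finite maximum of finite minima of monomials (an empty minimum being $\infty$), such that for all $\mathbf n\ge\vec c$,*
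$$\min\{W(\mathbf n)/c,\;2^{\min_i\mathbf n(i)/c}\}\le\mathcal L(\mathbf n)+1\le c\,W(\mathbf n).$$

The exponential term cannot be omitted. Weak exponentiation [HP79] gives a definable set with $\mathcal L(n_1,n_2)=\min(2^{n_1},n_2)$. An expression $W$ within a constant factor of this function would be bounded for each fixed large $n_1$. Each of its minima would then contain a monomial without $n_2$, so $W$ would be polynomially bounded in $n_1$, a contradiction.

With one parameter, $W$ is $n^k$ or $\infty$. This gives the following classification.

**Corollary 1.** *For a VASS with a one-parameter semilinear specification, $\mathcal L$ is bounded, or in $\Theta(n^k)$ for an integer $k\ge1$, or at least $2^{\Omega(n)}$ (possibly infinite). The case and the degree $k$ are computable.*

For instance, $\{a^xb^y\mid y\le x^{3/2}\}$ is not a VASS language, even with silent transitions and acceptance by a final configuration. Its Parikh image would be definable, contrary to Theorem 4. The same holds with $x\log(x+1)$ or $2^{\sqrt x}$ in place of $x^{3/2}$.

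Following Bergman's notion for varieties [Ber71], define the *logarithmic limit set* of $X$. It consists of all limits of vectors $\big(\log(\mathbf x_n(i)+1)/t_n\big)_{i\le m}$ with $\mathbf x_n\in X$ and $t_n\to\infty$.

**Corollary 2.** *The logarithmic limit sets of definable sets are exactly the finite unions of cones in $\mathbb R_{\ge0}^m$ given by finitely many inequalities $a_i\le\sum_je_ja_j$ with $e_j\in\mathbb N$. They are computable, so inclusion and equality between them are decidable.*

By contrast, equality of the reachability sets themselves is undecidable [Hac76].

**Proof of Theorem 3.** We use a form of Fourier–Motzkin elimination.

**Lemma 4.** *Given a monomial formula $\Theta(\mathbf z,\mu)$, one can compute a monomial formula $\Phi(\mathbf z)$ equivalent to $\exists\mu\,\Theta$, and an integer $N\ge1$, with two further properties. If $(\mathbf z,\mu)$ satisfies $\Theta$ with slack $c\ge1$, then $\mathbf z$ satisfies $\Phi$ with slack $c^N$. Every variable that is a left-hand side in $\Phi$ is also one in $\Theta$.*

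Apply Theorem 1. For a scheme $S$, put $I_i=\{r\ge1\mid\mathbf w_r(i)>0\}$. Let $\Theta_S(\mathbf z,\mu)$ be the disjunctive normal form of
$$\bigwedge_{(r,a,b)\in E}\mu_r\le\mu_a\mu_b\ \ \wedge\ \ \bigwedge_i\bigwedge_{r\in I_i}\mu_r\le\mathbf z(i)\ \ \wedge\ \ \bigwedge_i\Big(\mathbf z(i)\le1\vee\bigvee_{r\in I_i}\mathbf z(i)\le\mu_r\Big).$$
Eliminate $\mu$ by Lemma 4, and let $\Phi$ be the disjunction of the results over all schemes.

For (A), write $\mathbf x=S(\lambda)$ with $\lambda$ $C$-loose. Then $(\mathbf x+\vec1,\lambda+\vec1)$ satisfies $\Theta_S$ with slack $\max(C,1+\sum_{r\ge0}\|\mathbf w_r\|)$, and Lemma 4 applies.

For (B), take $S$ and $\mu$ such that $\Theta_S(\mathbf z,\mu)$ holds, and put
$$\mu'_r=\max\big(\min(\mu_r,\|\mathbf z\|),\ \log\|\mathbf z\|\big).$$
On $[1,\infty)$, taking the minimum with a constant at least $1$ preserves the inequalities $\mu_r\le\mu_a\mu_b$, and so does taking the maximum with a constant. Thus $\mu'$ satisfies them. Also $\mu'_r\ge\log\|\mathbf z\|\ge\log\mu'_s$ for all $r,s$.

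Fix an integer $H\ge\max(2C,C\log(8H))$ and let $\lambda_r=\lceil H\mu'_r\rceil\le2H\mu'_r$. Then
$$C\lambda_r\le H^2\mu'_a\mu'_b\le\lambda_a\lambda_b\quad\text{for }(r,a,b)\in E,$$
and for all $r,s$,
$$C\log(2+\lambda_s)\le C\big(\log(4H)+\log\mu'_s\big)\le C\log(8H)\,\mu'_r\le\lambda_r.$$
So $\lambda$ is $C$-safe and $\mathbf x=S(\lambda)\in X$.

For $r\in I_i$ we have $\mu'_r\le\mathbf z(i)+\log\|\mathbf z\|$, which gives the upper bound on $\mathbf x(i)+1$. For the lower bound, either $\mathbf z(i)=1$, or some $r\in I_i$ has $\mathbf z(i)\le\min(\mu_r,\|\mathbf z\|)\le\lambda_r\le\mathbf x(i)$.

For the converse, let $X$ be the set of all $\mathbf x\in\mathbb N^m$ such that $\mathbf x+\vec1$ satisfies a given $\Phi$. Rounding all variables up preserves monomial inequalities, so (A) and (B) hold with $c=2$. To define $X$, a VASS picks a conjunction, outputs a guessed $\mathbf x$, and stores enough copies of $\mathbf x+\vec1$. For each inequality it weakly computes the monomial [Hac76], which means that it can produce the exact value and never more. It subtracts the left-hand side from the result. At the end it empties all counters. ∎

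**Proof of Theorem 4.** Let $\Phi(\mathbf x,y)$ and $c_0$ be given by Theorem 3. Apply Lemma 4 to eliminate $\mathbf x$ from
$$\Phi(\mathbf x,y)\wedge\mathbf x\le\mathbf n.\tag{10}$$
In the result, only $y$ occurs as a left-hand side. Inequalities that also contain $y$ on the right are always true, and we delete them. What remains says $y\le W(\mathbf n)$ for an expression $W$ of the required form. There is at least one disjunct, since $X\neq\emptyset$.

For the upper bound, let $(\mathbf x,y)\in X$ with $\mathbf x\le\mathbf n$ and $\mathbf n\ge\vec1$. Then $(\mathbf x+\vec1,y+1,\mathbf n)$ satisfies (10) with slack $\max(c_0,2)$. By Lemma 4, $y+1\le\max(c_0,2)^NW(\mathbf n)$.

For the lower bound, assume that $\mathbf n'=\mathbf n/(2c_0)\ge\vec1$. Put $B=2^{\min_i\mathbf n'(i)}$ and $y^*=\min(W(\mathbf n'),B)$. Since $1\le y^*\le W(\mathbf n')$, there is $\mathbf x^*\le\mathbf n'$ such that $\Phi(\mathbf x^*,y^*)$ holds. Replacing every variable by its minimum with $B$ preserves monomial inequalities, because each right-hand side is either unchanged or still at least $B$. So we may assume $\|(\mathbf x^*,y^*)\|\le B$.

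Theorem 3 (B) now gives $(\mathbf x,y)\in X$ with $y+1\ge y^*$ and
$$\mathbf x(i)\le c_0(\mathbf n'(i)+\log B)\le\mathbf n(i)\quad\text{for all }i.$$
Thus $\mathcal L(\mathbf n)+1\ge\min(W(\mathbf n'),B)$. Finally, $W(\mathbf n')\ge W(\mathbf n)/(2c_0)^k$, where $k$ bounds the degrees of the monomials in $W$. ∎

**Proof of Corollary 2.** Let $\Phi$ be related to $X$ as in Theorem 3. Taking logarithms turns $\Phi$ into a finite union $U$ of cones of the stated form. By (A), every logarithmic limit of $X$ lies in $U$: pass to a subsequence that satisfies one fixed conjunction, and note that the slack vanishes in the limit. Conversely, for $(a_1,\dots,a_m)\in U$, apply (B) to $\mathbf z=(2^{ta_1},\dots,2^{ta_m})$ and let $t\to\infty$. So the logarithmic limit set is $U$. Every such $U$ arises, by the last statement of Theorem 3. Inclusion is a sentence of linear real arithmetic. ∎

## 6 Conclusions

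At polynomial scales, VASS reachability is described up to constant factors by linear sets and product inequalities. This determines the polynomial termination time under semilinear pre- and postconditions, and the second-order term of linear termination time up to a logarithm.

Two directions remain open here. First, Theorem 1 (B) is silent when one coefficient is exponentially larger than another, so our results do not separate exponential growth from faster or infinite growth. A description of that region would have to involve the fast-growing hierarchy. Second, the cut inequality (5) holds for every computation, without any decomposition. It may therefore be useful in practice as a strengthening of the state equation.

# Technical Appendix

## A Proof of Lemma 1

Multiply the solution from (K2) by a large integer, and call the result $(\mathbf u,\varphi,\mathbf v)$ in each component. With the cycle $\alpha$ from (K3), put
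$$f=\varphi+\#\alpha,\qquad g=(D-1)\varphi-\#\alpha,\qquad\mathbf h=D\mathbf u+\mathrm{eff}(f)=(D-1)\mathbf u+\mathbf v+\mathrm{eff}(\alpha).$$
Then $Ff=\vec0$, $f+g=D\varphi$ and $f\ge\varphi$. We also have $g\ge\varphi$, because $D\ge3$ and all entries of $\varphi$ are large.

If $\bar{\mathbf u}(i)=\omega$, then $\mathbf u(i)$ is large and so $\mathbf h(i)>0$. Otherwise, $\mathrm{eff}(\alpha)(i)$ is positive when $i$ is active and zero when $i$ is fixed. Hence $\mathbf h\ge\vec0$, with strict inequality on the active counters.

Choosing the $e(P,i)$ large enough gives a solution of the homogeneous extended system in which all the listed quantities are positive. This solution is a sum of generators, so each quantity is positive in one of them. ∎

## B Proof of Lemma 2

*The path.* Fix a spanning tree directed towards $q$. Make $\psi(t)$ copies of each transition $t$, and give them the keys $1/\psi(t),2/\psi(t),\dots,1$. At each state, list the copies of its outgoing transitions by increasing key. At a state other than $q$, break ties so that its tree transition comes last. This is possible because every transition has a copy with key $1$.

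Starting in $p$, always follow the first unused entry of the list at the current state, and stop when that list is exhausted. Call the resulting path $\pi$.

If $\pi$ stops in $s$, it has used all copies leaving $s$. So $F(\psi-\#\pi)=\mathbf 1_s-\mathbf 1_q$ is non-positive at $s$, which forces $s=q$. Hence $F(\psi-\#\pi)=\vec0$, and a state whose outgoing copies are all used also has all its incoming copies used.

The list at $q$ is exhausted. If the list at the tree parent of $s$ is exhausted, then all copies of the tree transition of $s$ are used. These include the last entry of the list at $s$, so that list is exhausted as well. By induction along the tree, $\#\pi=\psi$.

*Its prefixes.* Let $\psi'$ count the transitions of a prefix of $\pi$. Let $\tau_s$ be the key of the last entry that the prefix uses at $s$, or $0$ if it uses none. For every transition $t$ with source $s$,
$$\tau_s\psi(t)-1\le\psi'(t)\le\tau_s\psi(t).\tag{11}$$
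Let $\theta_1>\dots>\theta_h$ be the distinct values of the $\tau_s$. For $j<h$, consider the cut $P_j=\{s\mid\tau_s\ge\theta_j\}$.

Both $\psi$ and $\psi'$ count the transitions of a path. In each of them, the weights entering and leaving $P_j$ therefore differ by at most one. By (11), the weight of $\psi'$ leaving $P_j$ is at least $\theta_j\,\mathrm{out}_{P_j}(\psi)-|T|$. Its weight entering $P_j$ is at most $\theta_{j+1}(\mathrm{out}_{P_j}(\psi)+1)$. It follows that
$$(\theta_j-\theta_{j+1})\,\mathrm{out}_{P_j}(\psi)\le|T|+2.\tag{12}$$

For every state $s$, we have $\tau_s=\theta_h+\sum_{j<h,\ s\in P_j}(\theta_j-\theta_{j+1})$. Together with (11), this gives
$$\mathrm{eff}(\psi')=\theta_h\,\mathrm{eff}(\psi)+\sum_{j<h}(\theta_j-\theta_{j+1})\,\mathrm{eff}_{P_j}(\psi)+\varepsilon,\qquad\|\varepsilon\|\le|T|\max\nolimits_G.$$
By (12), for every counter $i$,
$$|\mathrm{eff}(\psi')(i)-\theta_h\,\mathrm{eff}(\psi)(i)|\le|Q|(|T|+2)\,\rho_i(\psi)+|T|\max\nolimits_G\le\kappa(1+\rho_i(\psi)).$$
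Since $0\le\theta_h\le1$, the value of counter $i$ after the prefix is within $\kappa(1+\rho_i(\psi))$ of a convex combination of its initial and final values. The claim follows. ∎

## C Proof of Lemma 3

For a level $\ell\le Z$, let $\ell^+$ be the smallest $z_s$ that is at least $\ell$. Define
$$c_\ell(r)=\max\big(1,\ \ell\cdot\min(1,z_r/\ell^+)\big).$$
All numbers involved are powers of two, so $c_\ell(r)$ is a positive integer.

**(a)** If $\ell'\le z_r$, then $(\ell')^+\le z_r$ and hence $c_{\ell'}(r)=\ell'$. The levels below $\min(\ell,z_r)$ therefore contribute $\min(\ell,z_r)-1$ to the sum.

**(b)** We have $c_\ell(r)\le\ell\le\ell\,c_\ell(a)$. From $z_r\le z_az_b$ and $z_b\ge1$ we get $\min(1,z_r/\ell^+)\le z_b\min(1,z_a/\ell^+)$. Hence also $c_\ell(r)\le z_b\,c_\ell(a)$.

**(c)** We have $c_\ell(r)\le1+z_r\ell/\ell^+$, and there are $1+\log Z\le z_r$ levels. The number $\ell^+$ takes at most $R$ values. For each of them, the corresponding ratios $\ell/\ell^+$ sum to less than $2$. Thus $\nu_r\le z_r+2Rz_r$. ∎

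## D Proof of Lemma 4

It suffices to eliminate one variable $\mu$ from one conjunction. First delete the inequalities that contain $\mu$ on both sides, which always hold on $[1,\infty)$. Let $\mu\le w_1,\dots,\mu\le w_h$ be the remaining inequalities with left-hand side $\mu$. Every other inequality containing $\mu$ has the form $x\le\mu^ew$, where $e\ge1$, $x\neq\mu$, and $w$ is a monomial without $\mu$.

If $h=0$, a sufficiently large $\mu$ satisfies all of these, and we delete them.

If $h\ge1$, the best choice is $\mu=\min_jw_j$, which is at least $1$. We delete the inequalities $\mu\le w_j$ and replace each $x\le\mu^ew$ by the inequalities $x\le w_j^ew$ for $1\le j\le h$.

In both cases the result is equivalent to the existential formula and has no new left-hand sides. If the original inequalities hold with slack $c$, then each new one holds with slack $c^{e+1}$. ∎
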